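# A Simpler Proof that Unary SO-CEL+ Captures Unary Complex Event Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Complex Event Recognition (CER), users describe patterns in a query language and systems detect them with automata. Grez, Riveros, Ugarte and Vansummeren proved that their language SO-CEL+ has exactly the expressive power of Unary Complex Event Automata (UCEA), provided that filters are universal extensions of unary predicates.

We give a simpler, self-contained proof of this theorem. From formulas to automata, we put labels on vertices instead of transitions, so that a single argument covers disjunction, anchoring, and all four sequencing and iteration operators. From automata to formulas, we observe that under their semantics ordinary sequencing is already concatenation, so it suffices to define one transition. The proof needs no normal forms, fresh labels or closure assumptions on the predicates. It also shows that, in this unary setting, the two contiguity operators of SO-CEL+ are redundant, while projection and START are both necessary.

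## 1 Introduction

A CER system reads a stream of events and reports the groups of events that match a given pattern; see [5] for a survey. Patterns are written declaratively and are often executed by automata. A basic question is therefore whether the language and the automata define the same queries.

Grez, Riveros, Ugarte and Vansummeren [8] studied this question for SO-CEL, a language whose variables range over sets of events. With unary filters, SO-CEL is weaker than their automaton model, UCEA. They added four operators: contiguous sequencing ($:$), contiguous iteration ($\oplus$), projection ($\pi$) and an anchor ($\mathtt{START}$). They then proved that the resulting language, SO-CEL+, captures UCEA under unary filters [8, Theorem 16]. This is the central result of their development: the constructions in its proof also underlie their other translations between the logic and the automata.

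We reprove this theorem in full. Throughout, we use the semantics of [8], and filters are universal extensions of predicates from an arbitrary set of unary predicates. The contributions are the following.

- We translate formulas into automata by an induction with three cases: create an atom, relabel vertices, or link final vertices to initial ones. The proof in [8] has eleven constructions, of which five copy transitions and three add an auxiliary state. Our inductive steps do neither. (Section 4.2.)
- We translate automata into formulas by defining each transition separately and combining the results with $\mathtt{OR}$, $;$ and $+$. The proof in [8] normalizes the automaton, duplicates labels, keeps every position temporarily marked so that the contiguity operators apply, and removes the temporary labels at the end. All of these steps disappear. (Section 4.3.)
- As by-products, we show that a subset of the four added operators suffices to capture UCEA exactly when it contains $\pi$ and $\mathtt{START}$. We also recover the characterization of plain SO-CEL by the $*$-semantics [8, Theorem 11], for queries that have at least one output. (Section 5.)

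Section 2 explains the two ideas on examples, and Section 3 has the definitions. The whole proof of the main theorem is in Appendix A and uses no outside result.

**Related Work.** The closest work is [8], later developed in [9, 10]. The maps that we use for labelling, renaming, projection and filtering come from its proof. The first-order predecessor of SO-CEL is compiled to automata in [3] through normal forms and $\varepsilon$-transitions.

García and Riveros [6] prove an equivalence between a timed logic and automata with clocks, also by a Kleene-style induction. In their semantics complex events carry an interval, contiguous sequencing joins adjacent intervals, and ordinary sequencing allows a gap. Our redundancy result makes no claim about that semantics.

Our tools are classical. The equivalence is an analogue of Kleene's theorem [11], and recording set variables in the letters of a word goes back to Büchi [2]. Vertex-labelled automata for regular expressions are due to Glushkov [7] and to McNaughton and Yamada [12]; see also [1]. The path recurrence in Appendix A.3 is from [12] and is also used in [8]. What we add is the observation that these tools fit the operators of SO-CEL+ directly, once $\mathtt{START}$ is applied to individual atoms. We are not aware of an earlier proof of the theorem along these lines. For the use of such automata in a running system, see [4].

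## 2 Who Skips the Events?

Borrowing the temperature and humidity events of [8], consider a stream whose positions $0,\dots,4$ have types $T,H,T,H,H$. One output of $T\,;H$ on the interval $[0,4]$ is $[T\to\{0\},H\to\{4\}]$. It may seem that the semicolon has skipped three events. In fact it splits $[0,4]$ into the adjacent intervals $[0,0]$ and $[1,4]$. The skipping is done by the atom $H$, which inspects only the last position of its interval.

The operator $\mathtt{START}$ requires the first position of the current interval to be in the output. Hence $\mathtt{START}(H)$ cannot skip, and it reads exactly one event. Projection can then hide that event. For example,

$$\big(\pi_\emptyset(\mathtt{START}(T))\,;\,\mathtt{START}(H)\big)+$$

matches the prefixes of the form $THTH\cdots TH$ and reports only their humidities. Any regular expression that does not match the empty word can be transcribed in this way. Contiguous sequencing is less convenient for the purpose, because it needs output positions on both sides: $\pi_\emptyset(T):H$ has no output at all.

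For the opposite direction, picture the atom $H$ as a graph with a vertex $a$ that skips an event and a vertex $b$ that reports an $H$-event. The edges are $a\to a$ and $a\to b$. A path may start at either vertex and must end at $b$. To obtain $H+$, add the edges $b\to a$ and $b\to b$. To obtain $H\oplus$, add only $b\to b$. To obtain $\mathtt{START}(H)$, forbid starting at $a$. Each vertex determines whether its event is reported, so contiguity is just a condition on the two ends of an edge.

## 3 The Logic and the Automata

We recall the definitions of [8].

**Schemas, streams and complex events.** Fix a finite nonempty set $\mathcal R$ of relation names. Each tuple $t$ has one type, $\mathrm{type}(t)\in\mathcal R$, and $\mathrm{tuples}(R)$ is the nonempty set of tuples of type $R$. A *stream* is an infinite sequence of tuples $S=S[0]S[1]\cdots$.

Fix also a finite set of labels $\mathbf L\supseteq\mathcal R$. A *complex event* $C$ assigns a finite set $C(A)\subseteq\mathbb N$ to each $A\in\mathbf L$. Its support $\mathrm{supp}(C)$ is the union of these sets. We write $\min C$ and $\max C$ for the extremes of the support, taken to be $\infty$ and $-\infty$ when it is empty. Unions of complex events are taken label by label.

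**Syntax.** Let $\mathcal U$ be any set of unary predicates, that is, of sets of tuples. The *universal extension* $P^{\mathrm{SO}}$ of $P\in\mathcal U$ holds for a set of tuples when all its members are in $P$. The formulas of SO-CEL+$(\mathcal U^{\mathrm{SO}})$ are

$$\begin{aligned}\varphi:={}&R\mid\varphi\ \mathtt{IN}\ A\mid\varphi[A\to B]\mid\varphi\ \mathtt{FILTER}\ P^{\mathrm{SO}}(A)\mid\varphi\ \mathtt{OR}\ \varphi\mid\varphi\,;\varphi\mid\varphi+\\&\mid\varphi:\varphi\mid\varphi\oplus\mid\pi_M(\varphi)\mid\mathtt{START}(\varphi)\end{aligned}$$

with $R\in\mathcal R$, $A,B\in\mathbf L$, $M\subseteq\mathbf L$ and $P\in\mathcal U$. The first line alone generates SO-CEL$(\mathcal U^{\mathrm{SO}})$. We call the formulas $R$ *atoms*.

**Semantics.** For $i\le j$, Table 1 defines a set $[\![\varphi]\!](S,i,j)$ of complex events supported in $[i,j]$. The last two rows are recursions on $j-i$. The output at position $n$ is $[\![\varphi]\!]_n(S)=[\![\varphi]\!](S,0,n)$.

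| Formula | Outputs on $(S,i,j)$ |
|---|---|
| $R$ | $[R\to\{j\}]$, with all other labels empty, if $\mathrm{type}(S[j])=R$; otherwise none |
| $\varphi\ \mathtt{IN}\ A$ | the outputs $C$ of $\varphi$, with $C(A)$ replaced by $\mathrm{supp}(C)$ |
| $\varphi[A\to B]$ | the outputs $C$ of $\varphi$, with the positions of $C(A)$ moved into $C(B)$ |
| $\pi_M(\varphi)$ | the outputs $C$ of $\varphi$, with $C(A)$ emptied for all $A\notin M$ |
| $\varphi\ \mathtt{FILTER}\ P^{\mathrm{SO}}(A)$ | the outputs $C$ of $\varphi$ such that $S[k]\in P$ for all $k\in C(A)$ |
| $\mathtt{START}(\varphi)$ | the outputs $C$ of $\varphi$ such that $\min C=i$ |
| $\varphi\ \mathtt{OR}\ \psi$ | the outputs of $\varphi$ and those of $\psi$ |
| $\varphi\,;\psi$ | all $C_1\cup C_2$ with $C_1\in[\![\varphi]\!](S,i,k)$, $C_2\in[\![\psi]\!](S,k+1,j)$ and $i\le k<j$ |
| $\varphi:\psi$ | as for $\varphi\,;\psi$, requiring also $\max C_1=k$ and $\min C_2=k+1$ |
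| $\varphi+$ | the outputs of $\varphi$ and those of $\varphi\,;(\varphi+)$ |
| $\varphi\oplus$ | the outputs of $\varphi$ and those of $\varphi:(\varphi\oplus)$ |

*Table 1. Semantics of SO-CEL+.*

**Automata.** Let $\mathcal U^+$ consist of the finite intersections of members of $\mathcal U$ and type tests $\mathrm{tuples}(R)$. Like the automata in [8], ours may use the empty intersection $\mathtt{TRUE}$. This is inessential, since a $\mathtt{TRUE}$-transition can be replaced by one transition per type.

A *UCEA over* $\mathcal U$ is a tuple $\mathcal A=(Q,\Delta,I,F)$ with finitely many states $Q$, finitely many transitions $\Delta\subseteq Q\times\mathcal U^+\times2^{\mathbf L}\times Q$, and initial and final states $I,F\subseteq Q$. An accepting run on $S$ up to position $n$ is a sequence of transitions $(q_k,P_k,L_k,q_{k+1})$, $0\le k\le n$, with $q_0\in I$, $q_{n+1}\in F$ and $S[k]\in P_k$ for all $k$. Its output is the complex event $A\mapsto\{k\mid A\in L_k\}$. The set of these outputs is $[\![\mathcal A]\!]_n(S)$. We write $\varphi\equiv\mathcal A$ if $[\![\varphi]\!]_n(S)=[\![\mathcal A]\!]_n(S)$ for all $S$ and $n$.

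## 4 Capturing UCEA with Unary Formulas

**Theorem 1** (Grez, Riveros, Ugarte and Vansummeren [8, Theorem 16])**.** *For any set $\mathcal U$ of unary predicates, each formula of* SO-CEL+$(\mathcal U^{\mathrm{SO}})$ *is equivalent to a UCEA over $\mathcal U$, and each UCEA over $\mathcal U$ is equivalent to a formula of* SO-CEL+$(\mathcal U^{\mathrm{SO}})$.

We first restate the semantics in terms of words, and then treat the two directions. The sets $\mathcal U$ and $\mathbf L$ stay fixed.

### 4.1 Formulas as Languages

A *symbol* is a pair $(P,L)\in\mathcal U^+\times2^{\mathbf L}$. It is *marked* if $L\ne\emptyset$. We write $\square$ for the symbol $(\mathtt{TRUE},\emptyset)$. A *language* is a set of nonempty words of symbols.

A word $(P_i,L_i)\cdots(P_j,L_j)$ of length $j-i+1$ *yields* $C$ on $(S,i,j)$ if $S[k]\in P_k$ for all $k\in[i,j]$ and $C(A)=\{k\mid A\in L_k\}$ for all $A$. A formula $\varphi$ *defines* a language $K$ if, for all $S$ and $i\le j$, the members of $[\![\varphi]\!](S,i,j)$ are exactly the complex events that words of $K$ yield on $(S,i,j)$.

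A UCEA $\mathcal A$ is an ordinary finite automaton whose letters are symbols. Let $K(\mathcal A)$ be the set of nonempty words that it accepts. Taking $i=0$ in the definition above gives

$$\varphi\text{ defines }K(\mathcal A)\quad\Longrightarrow\quad\varphi\equiv\mathcal A.\tag{1}$$

**Lemma 2.** *Suppose that $\varphi$ and $\psi$ define $K$ and $K'$.*

*(a) The atom $R$ defines $\square^*\,(\mathrm{tuples}(R),\{R\})$.*

*(b) Each formula below defines $h(K)$. The map $h$ acts symbol by symbol and fixes the symbols that fail its side condition.*

$$\begin{array}{lll}
\varphi\ \mathtt{IN}\ A & h(P,L)=(P,\ L\cup\{A\}) & \text{if }L\ne\emptyset\\
\varphi[A\to B] & h(P,L)=(P,\ (L\setminus\{A\})\cup\{B\}) & \text{if }A\in L\\
\pi_M(\varphi) & h(P,L)=(P,\ L\cap M) & \\
\varphi\ \mathtt{FILTER}\ U^{\mathrm{SO}}(A)\quad & h(P,L)=(P\cap U,\ L) & \text{if }A\in L
\end{array}$$

*(c) The formulas $\varphi\ \mathtt{OR}\ \psi$, $\varphi\,;\psi$ and $\varphi+$ define $K\cup K'$, $KK'$ and $K^+$.*

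*(d) $\mathtt{START}(\varphi)$ defines the set of words of $K$ whose first symbol is marked. The formulas $\varphi:\psi$ and $\varphi\oplus$ define, respectively, the sets of products $uv$ ($u\in K$, $v\in K'$) and $u_1\cdots u_r$ ($r\ge1$, all factors in $K$) in which both symbols at every junction of two factors are marked.*

### 4.2 From Formulas to Automata

**Proposition 3.** *Every formula of* SO-CEL+$(\mathcal U^{\mathrm{SO}})$ *with $m$ occurrences of atoms defines $K(\mathcal A)$ for some UCEA $\mathcal A$ over $\mathcal U$ with $2m+1$ states.*

Each atom contributes the two vertices seen in Section 2. The four operators of Lemma 2(b) change vertex labels. The other six only add edges from final to initial vertices and restrict where a path may start or end. One initial state is added when the induction is over.

The gain is clearest for $\oplus$. With labels on transitions, an iteration that reads a single event needs special care, because its one transition is both first and last. The construction printed in [8] misses this case: its auxiliary state has no loop, so its automaton for $R\oplus$ reports at most two events at a time. The omission is easy to repair, but with labels on vertices no such case arises.

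### 4.3 From Automata to Formulas

**Proposition 4.** *For every UCEA $\mathcal A$ over $\mathcal U$, the language $K(\mathcal A)$ is defined by a formula of* SO-CEL+$(\mathcal U^{\mathrm{SO}})$ *that uses none of $:$, $\oplus$ and renaming.*

By Lemma 2(c), formulas already provide union, concatenation and iteration. It remains to define a single symbol and the empty language. For a symbol, we filter, label and project $\mathtt{START}(R)$. For the empty language we use $\mathtt{START}(\pi_\emptyset(R))$, so $\mathcal U$ need not contain an unsatisfiable predicate.

Theorem 1 follows from Propositions 3 and 4 by (1).

## 5 On the Expressiveness of Smaller Languages

This section is not needed for Theorem 1. We first determine which of the added operators matter under unary filters.

**Corollary 5.** *Let $\mathcal U$ be a set of unary predicates and let $\mathcal O\subseteq\{:,\oplus,\pi,\mathtt{START}\}$. Then* SO-CEL$(\mathcal U^{\mathrm{SO}})$ *extended with $\mathcal O$ expresses every UCEA over $\mathcal U$ if and only if $\mathcal O$ contains $\pi$ and $\mathtt{START}$.*

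Plain SO-CEL corresponds to the *$*$-semantics* of [8]. Under this semantics, a run up to position $n$ chooses positions $i_1<\dots<i_r=n$, reads only those positions, and uses only transitions with nonempty label sets. Changing the base cases of our two translations recovers the correspondence.

**Proposition 6** (cf. [8, Theorem 11])**.** *Let $\mathcal U$ be a set of unary predicates. Every formula of* SO-CEL$(\mathcal U^{\mathrm{SO}})$ *is equivalent to a UCEA over $\mathcal U$ under the $*$-semantics. Conversely, every UCEA over $\mathcal U$ that has an output on some stream under the $*$-semantics is equivalent, under that semantics, to such a formula.*

An automaton with no outputs corresponds to an unsatisfiable formula. Plain SO-CEL has one if $\emptyset\in\mathcal U$, but not if $\mathcal U=\emptyset$. This is the reason for the restriction in Proposition 6, which Theorem 1 does not need.

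## 6 Conclusions

Under unary filters, the equivalence of SO-CEL+ and UCEA rests on two facts. Every operator relabels or links the vertices of a graph, and every transition is definable from anchored atoms. The second fact also explains why projection and $\mathtt{START}$ suffice.

As in [8], the formula obtained from an automaton may be exponential in the number of states. Filters of higher arity do not act symbol by symbol, and they remain outside the scope of this argument.

## References

[1] J. Berstel and J.-É. Pin. Local languages and the Berry–Sethi algorithm. *Theoretical Computer Science*, 155(2):439–446, 1996.

[2] J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 6:66–92, 1960.

[3] M. Bucchi, A. Grez, C. Riveros and M. Ugarte. Foundations of complex event processing. arXiv:1709.05369.

[4] M. Bucchi, A. Grez, A. Quintana, C. Riveros and S. Vansummeren. CORE: a complex event recognition engine. arXiv:2111.04635.

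[5] G. Cugola and A. Margara. Processing flows of information: from data stream to complex event processing. *ACM Computing Surveys*, 44(3), 2012.

[6] J. García and C. Riveros. Complex event recognition under time constraints: towards a formal framework for efficient query evaluation. arXiv:2504.00723, 2025.

[7] V. M. Glushkov. The abstract theory of automata. *Russian Mathematical Surveys*, 16(5):1–53, 1961.

[8] A. Grez, C. Riveros, M. Ugarte and S. Vansummeren. A second-order approach to complex event recognition. arXiv:1712.01063, 2017.

[9] A. Grez, C. Riveros, M. Ugarte and S. Vansummeren. On the expressiveness of languages for complex event recognition. In *ICDT 2020*, LIPIcs 155, pages 15:1–15:17.

[10] A. Grez, C. Riveros, M. Ugarte and S. Vansummeren. A formal framework for complex event recognition. *ACM Transactions on Database Systems*, 46(4), Article 16, 2021.

[11] S. C. Kleene. Representation of events in nerve nets and finite automata. In *Automata Studies*. Princeton University Press, 1956.

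[12] R. McNaughton and H. Yamada. Regular expressions and state graphs for automata. *IRE Transactions on Electronic Computers*, EC-9(1):39–47, 1960.

## A Proofs of Section 4

### A.1 Proof of Lemma 2

(a) The language has exactly one word of length $j-i+1$. It tests only that $S[j]$ has type $R$, and it labels only position $j$, with $R$.

(b) The first three maps keep the predicates and change the labels of each position as Table 1 prescribes. The fourth keeps the labels, and $h(w)$ yields $C$ exactly when $w$ yields $C$ and $S[k]\in U$ for all $k\in C(A)$.

(c) The claim for union is immediate. A product $uv$ yields $C$ on $(S,i,j)$ exactly when $C=C_1\cup C_2$, where $u$ yields $C_1$ on $(S,i,k)$, $v$ yields $C_2$ on $(S,k+1,j)$, and $k=i+|u|-1$. This is the clause for $;$. The claim for $+$ follows by induction on $j-i$, since $K^+=K\cup KK^+$.

(d) If a word yields $C$ on $(S,i,j)$, then $\min C=i$ exactly when its first symbol is marked, and $\max C=j$ exactly when its last symbol is marked. This proves the claim for $\mathtt{START}$ and, with the decomposition in (c), the claim for $:$. The language $Z$ stated for $\varphi\oplus$ consists of $K$ and the products $uv$ with $u\in K$, $v\in Z$ and both junction symbols marked. This is the recursion of Table 1, so induction on $j-i$ applies again. ∎

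### A.2 Proof of Proposition 3

By a *graph* we mean a finite directed graph, loops allowed, with a symbol on each vertex and with sets $I$ and $F$ of initial and final vertices. A path may repeat vertices or consist of a single vertex. It is *accepting* if it starts in $I$ and ends in $F$. Let $K(G)$ be the set of words spelled by the vertices of the accepting paths of $G$.

By induction, we give each formula a graph $G$, with two vertices per atom occurrence, such that the formula defines $K(G)$.

*Atoms.* For $R$, take a vertex $a$ with symbol $\square$ and a vertex $b$ with symbol $(\mathrm{tuples}(R),\{R\})$. Take the edges $a\to a$ and $a\to b$, and set $I=\{a,b\}$ and $F=\{b\}$. This gives the language of Lemma 2(a).

*Relabelling.* For the operators of Lemma 2(b), apply $h$ to the symbol of every vertex. The accepting paths do not change, so the new language is $h(K(G))$.

*Linking.* Let $G$ and $G'$ be disjoint graphs for $\varphi$ and $\psi$, with initial and final sets $I,F$ and $I',F'$. Write $X^\bullet$ for the vertices of $X$ whose symbol is marked. Start from $G\cup G'$, or from $G$ alone for a unary operator. Add the following edges, called *links*, and choose the initial and final sets as shown.

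| Formula | Links | Initial | Final |
|---|---|---|---|
| $\varphi\ \mathtt{OR}\ \psi$ | none | $I\cup I'$ | $F\cup F'$ |
| $\mathtt{START}(\varphi)$ | none | $I^\bullet$ | $F$ |
| $\varphi\,;\psi$ | $F\times I'$ | $I$ | $F'$ |
| $\varphi:\psi$ | $F^\bullet\times(I')^\bullet$ | $I$ | $F'$ |
| $\varphi+$ | $F\times I$ | $I$ | $F$ |
| $\varphi\oplus$ | $F^\bullet\times I^\bullet$ | $I$ | $F$ |

Call an accepting path of $G$ or $G'$ a *block*. Cut an accepting path of the new graph at every link, including links that were already edges. Each piece uses only old edges, starts at an old initial vertex and ends at an old final vertex, so it is a block. Conversely, blocks joined by links form a path. Hence the new accepting paths are exactly the chains of blocks, joined by links, that start and end in the sets shown.

In the first two rows, such a chain is a single block. In the next two, it is a block of $G$ followed by a block of $G'$. In the last two, it is any positive number of blocks of $G$. The bullets impose exactly the marking conditions of Lemma 2(d). So each row gives the language stated in Lemma 2(c) or (d), which completes the induction.

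Finally, turn the graph $G$ of the whole formula into a UCEA $\mathcal A$. Its states are the vertices and a new state $q_0$, which is the only initial state. Its final states are the final vertices. For each vertex $v$ with symbol $(P,L)$, include the transition $(u,P,L,v)$ for every edge $u\to v$, and the transition $(q_0,P,L,v)$ if $v$ is initial in $G$. A nonempty accepting path of $\mathcal A$ is $q_0$ followed by an accepting path of $G$, and the two spell the same word. Thus $K(\mathcal A)=K(G)$, and $\mathcal A$ has $2m+1$ states. ∎

### A.3 Proof of Proposition 4

*The empty language.* For any $R$, the formula $\bot:=\mathtt{START}(\pi_\emptyset(R))$ has no output, because $\pi_\emptyset(R)$ outputs only complex events with empty support. So $\bot$ defines $\emptyset$. An empty disjunction will mean $\bot$.

*One symbol.* Let $(P,L)$ be a symbol, with $L=\{A_1,\dots,A_\ell\}$ and $\ell\ge0$. Write $P$ as the intersection of some $U_1,\dots,U_s\in\mathcal U$, $s\ge0$, and some type tests. Let $\mathcal R_P$ be the set of types that pass all these type tests. Let $\theta_{P,L}$ be the disjunction, over $R\in\mathcal R_P$, of

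$$\pi_L\Big(\mathtt{START}(R)\ \mathtt{FILTER}\ U_1^{\mathrm{SO}}(R)\cdots\mathtt{FILTER}\ U_s^{\mathrm{SO}}(R)\ \ \mathtt{IN}\ A_1\cdots\mathtt{IN}\ A_\ell\Big),\tag{2}$$

where the postfix operators apply from left to right.

By Lemma 2, $\mathtt{START}(R)$ defines the one-symbol word $(\mathrm{tuples}(R),\{R\})$. The filters intersect its predicate with $U_1,\dots,U_s$. The remaining operators change its label set to $(\{R\}\cup L)\cap L=L$. The predicates obtained for $R\in\mathcal R_P$ have union $P$. Therefore $\theta_{P,L}$ defines $\{(P,L)\}$.

*All paths.* Let $\mathcal A=(Q,\Delta,I,F)$. For $X\subseteq Q$, let $K^X_{pq}$ be the set of words of nonempty paths from $p$ to $q$ whose intermediate states lie in $X$. Then $K^\emptyset_{pq}$ is a finite set of symbols. For $r\notin X$, cutting a path at its intermediate visits to $r$ gives the recurrence of [12]:

$$K^{X\cup\{r\}}_{pq}=K^X_{pq}\ \cup\ K^X_{pr}K^X_{rq}\ \cup\ K^X_{pr}\,(K^X_{rr})^+\,K^X_{rq}.$$

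The three terms correspond to zero, one, and at least two visits. By induction on $|X|$, the language $K(\mathcal A)=\bigcup_{p\in I,\,q\in F}K^Q_{pq}$ is built from $\emptyset$ and single symbols by finitely many unions, products and iterations. Replace these by $\bot$, $\theta_{P,L}$, $\mathtt{OR}$, $;$ and $+$, respectively. By Lemma 2(c), the resulting formula defines $K(\mathcal A)$. ∎

## B Proofs of Section 5

### B.1 Proof of Corollary 5

Sufficiency follows from Proposition 4. For necessity, consider the language $K$ that Lemma 2 assigns inductively to a formula $\varphi$.

If $\varphi$ has no projection, every word of $K$ ends with a marked symbol. This holds for atoms, and every other operator preserves it. So every output of $\varphi$ has nonempty support, and $\varphi$ is not equivalent to $\pi_\emptyset(R)$.

If $\varphi$ has no $\mathtt{START}$, then $\square K\subseteq K$. This holds for atoms and is preserved by unions. It is preserved by relabellings, since $h(\square)=\square$. It is preserved by both kinds of products, since prefixing $\square$ to the first factor leaves its last symbol unchanged. Hence, if $\varphi$ has an output at position $0$ of a stream $S$, it has an output at position $1$ of $tS$, for any tuple $t$. So $\varphi$ is not equivalent to $\mathtt{START}(R)$, which has outputs at position $0$ only.

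By Theorem 1, both $\pi_\emptyset(R)$ and $\mathtt{START}(R)$ are equivalent to UCEA over $\mathcal U$. ∎

### B.2 Proof of Proposition 6

Let $\mathrm{pad}(K)$ be obtained from $K$ by inserting any number of copies of $\square$ before each symbol. This operation commutes with union, product and iteration. It also commutes with the maps $h$, because they fix $\square$.

Unmarked transitions play no role under the $*$-semantics, so we consider only automata $\mathcal A$ without them. The $*$-outputs of $\mathcal A$ at position $n$ are then exactly the complex events that words of $\mathrm{pad}(K(\mathcal A))$ yield on $(S,0,n)$.

Given an SO-CEL formula, run the construction of Appendix A.2, omitting the vertex $a$ from each atom. All vertices stay marked. By induction and the commutation properties, the formula defines $\mathrm{pad}(K(G))$. The UCEA obtained from $G$ is therefore equivalent to the formula under the $*$-semantics.

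Given $\mathcal A$, run the construction of Appendix A.3, treating $\bot$ as a formal constant with no output. Now $\ell\ge1$ for every transition, and we replace (2) by

$$\big(R\ \mathtt{FILTER}\ U_1^{\mathrm{SO}}(R)\cdots\mathtt{FILTER}\ U_s^{\mathrm{SO}}(R)\big)[R\to A_1]\ \ \mathtt{IN}\ A_2\cdots\mathtt{IN}\ A_\ell,$$

omitting the renaming if $A_1=R$. Then $\theta_{P,L}$ defines $\square^*(P,L)$, so the final formula defines $\mathrm{pad}(K(\mathcal A))$.

To remove $\bot$, repeatedly replace $\bot\ \mathtt{OR}\ \varphi$ and $\varphi\ \mathtt{OR}\ \bot$ by $\varphi$, and replace $\bot\,;\varphi$, $\varphi\,;\bot$ and $\bot+$ by $\bot$. The result is either $\bot$ or an SO-CEL formula. It is not $\bot$, because $\mathcal A$ has an output. ∎
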